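# Order-Optimal Universal Measurements for Robust Sparse Recovery with Fusion Frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study measurement matrices that recover $s$-sparse signals, stably and robustly, in every fusion frame of $N$ subspaces with coherence at most $\lambda$, regardless of the subspace dimension. For $N$ polynomial in $s$ and $s^{\varepsilon-1}\le\lambda\le1-\varepsilon$, we prove that the optimal number of vector-valued measurements has order $s\min\{1,\lambda\ln(eN/s)\}$. Gaussian matrices attain the first term and sparse binary matrices attain the second. The lower bound holds for every matrix with normalized columns and every noise-robust decoder. For fixed $\lambda\in(0,1)$ and arbitrary $N\ge s\ge3/\lambda$, the optimal order is $s+s\ln(eN/s)/\ln s$.**

## I. Introduction

A signal that is sparse in a fusion frame consists of $N$ vectors, each taken from a known subspace, of which at most $s$ are nonzero. It is observed through $m$ linear combinations of these vectors [2], [5]. One measurement is enough for orthogonal subspaces. For identical subspaces, $\ell_1$ minimization needs on the order of $s\ln(N/s)$ measurements [6]. Ayaz and Rauhut [1] set out to explain how the coherence $\lambda$ of the subspaces governs the passage between these extremes. The subsequent work [3] left open the gap between the necessary and the sufficient conditions.

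We close this gap for robust recovery guarantees that do not depend on the dimension of the subspaces, in the parameter ranges stated in the abstract. For $N$ polynomial in $s$, the answer has two regimes. Below $\lambda\approx1/\ln(eN/s)$, the number of measurements is proportional to $\lambda$. Above this value it stays at order $s$, as long as $\lambda$ is bounded away from $1$. In particular, any fixed angle between the subspaces removes the logarithmic factor of compressed sensing.

The main difficulty is the lower bound, because the worst-case ambient dimension is too large for dimension counting. Given an arbitrary matrix, we select a distribution on its columns by a variational principle and use it to construct an incoherent signal that the matrix nearly annihilates.

## II. Fusion Frames

Let $W_1,\dots,W_N$ be subspaces of $\mathbb R^d$ of dimension at most $k$, with orthogonal projections $P_j$. Any such family is a fusion frame for its span, and frame bounds will play no role. Its *coherence* is $\max_{i\ne j}\|P_iP_j\|_{2\to2}$. The signal space is
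$$\mathcal H=\{\mathbf x=(x_j)_{j=1}^N: x_j\in W_j\}.$$

We write $\|\mathbf x\|_{2,1}=\sum_j\|x_j\|_2$, and $\mathbf x_S$ for the restriction to $S\subset[N]$. A vector is $s$-sparse if at most $s$ of its blocks are nonzero, and $\sigma_s(\mathbf x)$ is the $\ell_{2,1}$-distance to the $s$-sparse vectors. Throughout, $s\le N$, $\lambda\in(0,1]$ and
$$L=\ln(eN/s).$$

### A. Sparse Recovery Problem

For $A\in\mathbb R^{m\times N}$ with columns $a_j$, put
$$A\mathbf x=\Big(\sum_j a_{ij}x_j\Big)_{i=1}^m=\sum_j a_j\otimes x_j\in\mathbb R^{md}.$$
Given $\mathbf y=A\mathbf x+\mathbf e$ with $\|\mathbf e\|_2\le\eta$, we solve
$$(L1)\qquad \hat{\mathbf x}\in\operatorname{argmin}_{\mathbf z\in\mathcal H}\|\mathbf z\|_{2,1}\quad\text{s.t.}\quad\|A\mathbf z-\mathbf y\|_2\le\eta .$$

**Definition II.1.** A matrix $A$ with $\|a_j\|_2\le1$ for all $j$ is *$(s,\lambda,\tau)$-universal* if, for every fusion frame of coherence at most $\lambda$, every $\mathbf x\in\mathcal H$ and all $\eta,\mathbf e$ as above, each solution of $(L1)$ satisfies
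$$\|\mathbf x-\hat{\mathbf x}\|_{2,1}\le4\sigma_s(\mathbf x)+\tau\sqrt s\,\eta.\tag{1}$$
The least number of rows of such a matrix is denoted by $m^*=m^*(s,N,\lambda,\tau)$.

Estimate (1) has the form of the $\ell_{2,1}$ error bound in [3, Theorem 3.2]. It includes exact recovery of sparse signals from noiseless data.

### B. Relation with Previous Work

Two dimension-free conditions come from [2]. The classical RIP yields $m\gtrsim sL$, and a coherence argument yields a bound of order at least $\lambda^2s^2$.

For a fixed fusion frame, the fusion RIP was established in [1] for Bernoulli matrices with $m\gtrsim k\sqrt{\lambda s^2+s}\,\ln^4(\max\{N,d\})$. Ayaz, Dirksen and Rauhut [3] improved this to
$$m\gtrsim(\ln^2s+\lambda s)(k+\ln N)\tag{2}$$
for subgaussian matrices, and suspected that the linear dependence on $k$ is not optimal. Their necessary condition is essentially $md\gtrsim s\ln(N/s)+sk$, which says nothing for large $d$. For a single fixed signal, $(1+\lambda s)\ln N\ln(sk)$ Bernoulli measurements suffice [4].

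Several ideas used below come from earlier work.

- Expanders and extractors were applied to $\ell_1$ recovery and Euclidean sections in [7]–[9].
- The Gaussian argument combines a count of small singular values, as in [10], with Maurey's method, as used in [11].
- Our variational principle is related to Forster's normalization [12] and to the reduction of correlations at an entropy cost [13].
- Its discretization relies on the theorem of Marcus, Spielman and Srivastava [14].
- The covering argument in Section V-C develops those of [6], [15].

### C. Incoherent Vectors

Call $\mathbf z=(z_j)_{j=1}^N$ *$\lambda$-incoherent* if $|\langle z_i,z_j\rangle|\le\lambda\|z_i\|_2\|z_j\|_2$ for $i\ne j$. The dimension of the blocks is arbitrary.

Every signal in a fusion frame of coherence at most $\lambda$ is $\lambda$-incoherent. Conversely, every $\lambda$-incoherent vector belongs to such a frame with $k=1$: take the lines spanned by its nonzero blocks and add orthogonal lines for the others.

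We call $A$ *$(s,\lambda,\tau)$-separating* if its columns have norm at most $1$ and
$$\|\mathbf z\|_{2,1}\le\tau\sqrt s\,\|A\mathbf z\|_2\tag{3}$$
for all $s$-sparse $\lambda$-incoherent $\mathbf z$. A *$\tau$-robust decoder* for a given fusion frame is any map of $(\mathbf y,\eta)$ whose $\ell_{2,1}$-error is at most $\tau\sqrt s\,\eta$ on all $s$-sparse signals in $\mathcal H$.

**Lemma II.2.** *Let $A$ have columns of norm at most $1$.*

*(a) If all $\lambda$-incoherent $\mathbf z$ and all $|S|\le s$ satisfy*
$$\|\mathbf z_S\|_{2,1}\le\tfrac14\|\mathbf z\|_{2,1}+\tfrac\tau8\sqrt s\,\|A\mathbf z\|_2,\tag{4}$$
*then $A$ is $(s,\lambda,\tau)$-universal.*

*(b) If a $\tau$-robust decoder exists for a fusion frame, then (3) holds for all $s$-sparse $\mathbf z\in\mathcal H$. In particular, universal matrices are separating with the same parameters.*

*Proof.* (a) Let $\mathbf z=\hat{\mathbf x}-\mathbf x$, and let $S$ index the $s$ largest blocks of $\mathbf x$. Minimality gives $\|\mathbf z\|_{2,1}\le2\|\mathbf z_S\|_{2,1}+2\sigma_s(\mathbf x)$. Insert (4) and use $\|A\mathbf z\|_2\le2\eta$.

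(b) Both $\mathbf z$ and $-\mathbf z$ are consistent with $\mathbf y=0$ and $\eta=\|A\mathbf z\|_2$. Apply the triangle inequality. ∎

Lower bounds for separating matrices also apply to matrices that are designed for one particular frame.

**Proposition II.3.** *For all $s,N,\lambda,\tau$ there is a single fusion frame of coherence at most $\lambda$ with the following property. Every matrix with columns of norm at most $1$ that admits a $\tau$-robust decoder for this frame is $(s,\lambda,2\tau)$-separating.*

*Proof.* Consider the compact set of $\lambda$-incoherent $N$-tuples of unit vectors in $\mathbb R^N$. Choose tuples $u^{(1)},\dots,u^{(k)}$ from it that approximate each member blockwise within $\omega=(2\tau\sqrt s)^{-1}$. The spaces $W_j=\operatorname{span}\{e_l\otimes u_j^{(l)}:l\in[k]\}$ have coherence at most $\lambda$.

Let $\mathbf z$ be $s$-sparse and $\lambda$-incoherent. After an isometry, there is $\mathbf z'\in\mathcal H$ with the same block norms and $\|\mathbf z-\mathbf z'\|_{2,1}\le\omega\|\mathbf z\|_{2,1}$. Lemma II.2(b) gives
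$$\|\mathbf z\|_{2,1}\le\tau\sqrt s\,(\|A\mathbf z\|_2+\omega\|\mathbf z\|_{2,1}),$$
which is the claim. ∎

The dimension $k$ of this frame is very large. Our lower bounds do not exclude better results for a given frame with small $k$.

## III. Sparse Recovery Using Universal Measurements

Our main result is the following.

**Theorem III.1** (Optimal order)**.** *Let $\varepsilon\in(0,1)$ and $\tau\ge192/\sqrt\varepsilon$. Assume that $2\le s\le N\le s^{1/\varepsilon}$ and $s^{\varepsilon-1}\le\lambda\le1-\varepsilon$. Then*
$$c\,s\min\{1,\lambda L\}\le m^*\le C\,s\min\{1,\lambda L\},$$
*where $C$ depends only on $\varepsilon$, and $c>0$ only on $\varepsilon$ and $\tau$.*

For fixed coherence, no upper bound on $N$ is needed.

**Theorem III.2** (Fixed coherence)**.** *Let $\lambda\in(0,1)$, $\tau\ge192/\sqrt{1-\lambda}$ and $3/\lambda\le s\le N$. Then*
$$m^*\asymp s+\frac{sL}{\ln s},$$
*with constants depending only on $\lambda$ and $\tau$.*

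Both theorems follow from two constructions and a converse. For the first construction, divide $m=Db$ rows into $D$ layers of $b$ rows. In each column and each layer, put the entry $D^{-1/2}$ in one uniformly random row and zeros elsewhere, making all choices independently.

**Theorem III.3** (Sparse binary matrices)**.** *Let $\lambda\le1/32$, $D\ge8L$ and $b\ge3500\lambda s$. Then this matrix is $(s,\lambda,16)$-universal with probability at least $1-2e^{-D/8}$. In particular, $O((1+\lambda s)L)$ measurements suffice.*

**Theorem III.4** (Gaussian matrices)**.** *Let $\lambda<1$ and $s\ge2$, and let $G$ be a standard Gaussian $m\times N$ matrix with*
$$m\ge C_\lambda\Big(s+\frac{sL}{\ln s}\Big),$$
*where $C_\lambda$ depends only on $\lambda$. Then $G/(2\sqrt m)$ is $(s,\lambda,192/\sqrt{1-\lambda})$-universal with probability at least $1-3e^{-m/64}$.*

**Theorem III.5** (Lower bounds)**.** *Let $\tau\ge1$, and let $A\in\mathbb R^{m\times N}$ be $(s,\lambda,\tau)$-separating.*

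*(a) If $(\ln L)^2\le\ln(\lambda s)$, then $m\ge c_\tau\,s\min\{1,\lambda L\}$.*

*(b) If $s\ge3/\lambda$, then $m\ge c_{\lambda,\tau}(s+sL/\ln s)$.*

*The positive constants depend only on the indicated parameters.*

By Lemma II.2 and Proposition II.3, these lower bounds hold for every robust decoder, and already for one fixed fusion frame.

*Proof of Theorems III.1 and III.2.* Theorem III.2 combines Theorems III.4 and III.5(b).

Under the assumptions of Theorem III.1, we have $L\le1+\varepsilon^{-1}\ln s$ and $\lambda s\ge s^\varepsilon$. Theorem III.4 with coherence $1-\varepsilon$ gives $m^*\le Cs$, which settles the upper bound if $\lambda>1/32$. For smaller $\lambda$, Theorem III.3 also gives $m^*\le C\lambda sL$. The hypothesis of Theorem III.5(a) holds for $s\ge s_0(\varepsilon)$. For smaller $s$, the lower bound follows from $m^*\ge1$. ∎

## IV. Proofs of the Upper Bounds

### A. Sparse Binary Matrices

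Suppose that each column of $A$ has exactly $D$ nonzero entries, all equal to $D^{-1/2}$. We identify a row with its support in $[N]$. A row is *light* for $T\subset[N]$ if it contains at most $q$ elements of $T$.

**Lemma IV.1.** *Let $\theta\in(0,1]$ and $4\lambda q\le\theta$. Suppose that every nonempty $T$ with $|T|\le s$ has an element lying in at least $\theta D$ rows that are light for $T$. Then $A$ is $(s,\lambda,8\sqrt{2/\theta})$-universal.*

*Proof.* We verify (4), and may assume that $z_j\ne0$ for $j\in S$. Put $D'=\lceil\theta D\rceil$. Starting with $T=S$, repeatedly remove an element provided by the hypothesis and assign it to $D'$ of its currently light rows. Let $S_l$ be the set assigned to row $l$. At its first assignment, this row contains at most $q$ remaining elements. Hence $|S_l|\le q$.

Let $y_l=\sum z_j$ and $M_l=\sum\|z_j\|_2$, with both sums over row $l$. Then
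$$\sum_l\|y_l\|_2^2=D\|A\mathbf z\|_2^2,\qquad\sum_lM_l=D\|\mathbf z\|_{2,1}.$$
For $j\in S_l$ and $u_j=z_j/\|z_j\|_2$, incoherence gives $\|z_j\|_2\le\langle y_l,u_j\rangle+\lambda M_l$. It also gives $\|\sum_{j\in S_l}u_j\|_2^2\le|S_l|(1+\lambda q)\le2|S_l|$. Summing over $j\in S_l$ and over $l$, and using Cauchy–Schwarz, we obtain
$$D'\|\mathbf z_S\|_{2,1}\le\sqrt{2D's}\,\sqrt D\,\|A\mathbf z\|_2+\lambda qD\|\mathbf z\|_{2,1}.$$
Division by $D'\ge\theta D$ yields (4). ∎

*Proof of Theorem III.3.* Take $\theta=1/2$ and $q=\lfloor1/(8\lambda)\rfloor$. Then $q\ge4$ and $qb\ge4e^4s$.

Suppose the hypothesis of Lemma IV.1 fails for a set $T$ of size $t$. At most $\rho=\lfloor Dt/q\rfloor$ rows are not light. Hence $\rho\ge1$, and some set of $\rho$ rows contains more than half of the $Dt$ nonzero entries in the columns $T$.

For a fixed set of $\rho$ rows, this number of entries is a sum of independent indicators with mean $Dt\rho/m$. Use Chernoff's bound, a union bound over the sets of rows, and $\rho\le Dt/4$. The failure probability for $T$ is at most
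$$\Big(\frac{em}\rho\Big)^{Dt/4}\Big(\frac{2e\rho}m\Big)^{Dt/2}\le\Big(\frac{4e^3t}{qb}\Big)^{Dt/4}\le\Big(\frac t{es}\Big)^{Dt/4}.$$
There are at most $(eN/t)^t\le(es/t)^{Lt}$ choices of $T$. Since $D\ge8L$, the total failure probability is at most $\sum_{t\ge1}e^{-Dt/8}\le2e^{-D/8}$. ∎

### B. Gaussian Matrices

With few rows, the submatrices of $A=G/(2\sqrt m)$ need not be well conditioned. However, each of them has only a few small singular values. The blocks of a nearly annihilated vector must therefore lie close to a low-dimensional space, and few incoherent vectors fit near such a space.

**Lemma IV.2.** *Let $s'\in[N]$, $\kappa\ge1$ and $r\ge0$ be integers with*
$$m\ge32(\kappa+1)s',\qquad(r+1)m\ge64(\kappa+1)s'\ln(eN/s').$$
*With probability at least $1-e^{-m/64}$, the following holds whenever the columns of $A$ have norm at most $1$. For all $\mathbf z$ and $|S|\le s'$, there is a subspace $E$ of dimension at most $r$ such that*
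$$\sum_{j\in S}\operatorname{dist}(z_j,E)\le8\sqrt{s'}\,\|A\mathbf z\|_2+8\kappa^{-1/2}\|\mathbf z\|_{2,1}.\tag{5}$$

*Proof.* Let $t=\min\{N,(\kappa+1)s'\}$. For a fixed $m\times t$ submatrix of $G$ with singular values $\mu_i$, put
$$F=\Big(\sum_i(\sqrt m/2-\mu_i)_+^2\Big)^{1/2}.$$
By Mirsky's inequality, $F$ is $1$-Lipschitz in the Frobenius norm. The estimate $\mathbb P(\min_i\mu_i<\sqrt m-\sqrt t-u)\le e^{-u^2/2}$ [16, Section 5.3.1] shows that $\mathbb P(F=0)\ge1/2$.

If $r+1$ singular values lie below $\sqrt m/4$, then $F>\sqrt{(r+1)m}/4$. By Gaussian concentration about the median, this has probability at most $e^{-(r+1)m/32}$. There are at most $(eN/s')^{(\kappa+1)s'}$ submatrices. Thus, with the stated probability, every $m\times t$ submatrix of $A$ has at most $r$ singular values below $1/8$.

Let $\mathbf z'$ be $t$-sparse, and regard it as a $t\times d$ matrix $Z$. Let $\Pi$ project onto the right singular vectors of the corresponding submatrix that belong to singular values below $1/8$. The row space $E$ of $\Pi Z$ has dimension at most $r$, and
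$$\sum_j\operatorname{dist}(z'_j,E)^2\le\|(I-\Pi)Z\|_F^2\le64\|A\mathbf z'\|_2^2.\tag{6}$$

For general $\mathbf z$, keep the blocks in $S$. Replace the rest by the average of $\kappa s'$ independent $1$-sparse vectors. Each of these selects $j\notin S$ with probability proportional to $\|z_j\|_2$ and has there the block $\|\mathbf z_{S^c}\|_{2,1}z_j/\|z_j\|_2$. The resulting $t$-sparse vector $\mathbf z'$ has mean $\mathbf z$, and
$$\mathbb E\|A\mathbf z'\|_2^2\le\|A\mathbf z\|_2^2+\frac{\|\mathbf z\|_{2,1}^2}{\kappa s'}.$$
Choose a realization that satisfies this bound. Then (6) and Cauchy–Schwarz give (5). ∎

*Proof of Theorem III.4.* Set
$$\vartheta=\frac{1-\lambda}4,\quad\Lambda=1+\vartheta^{-1/2},\quad\kappa=\lceil(32\Lambda)^2\rceil,\quad r=\Big\lfloor\frac{\ln s}{2\ln\Lambda}\Big\rfloor.$$
We apply Lemma IV.2 with the pairs $(s,r)$ and $(\lfloor\sqrt s\rfloor,0)$. Both are admissible for large $C_\lambda$, because $r+1\ge\ln s/(2\ln\Lambda)$ and $\sqrt s(L+\ln s)\le s+sL/\ln s$. The columns have norm at most $1$ except with probability $Ne^{-m/2}\le e^{-m/64}$.

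Let $\mathbf z$ be $\lambda$-incoherent, let $|S|\le s$, and let $E$ come from the first application. Put
$$S_0=\{j\in S:\operatorname{dist}(z_j,E)^2<\vartheta\|z_j\|_2^2\}.$$
The unit vectors $z_j/\|z_j\|_2$, $j\in S_0$, have mutual squared distances at least $8\vartheta$. Their projections onto $E$ therefore have mutual distances at least $2\sqrt\vartheta$. Comparing volumes gives $|S_0|\le\Lambda^r\le\sqrt s$.

The second application bounds $\|\mathbf z_{S_0}\|_{2,1}$. On $S\setminus S_0$ we use $\|z_j\|_2\le\vartheta^{-1/2}\operatorname{dist}(z_j,E)$. Together,
$$\|\mathbf z_S\|_{2,1}\le8\Lambda\big(\sqrt s\,\|A\mathbf z\|_2+\kappa^{-1/2}\|\mathbf z\|_{2,1}\big).$$
This gives (4) with $\tau=64\Lambda\le192/\sqrt{1-\lambda}$. ∎

## V. Proofs of the Lower Bounds

A kernel $g$ on a product of finite probability spaces acts between the associated $L^2$ spaces by $(gf)(i)=\mathbb E_j\,g(i,j)f(j)$. It acts coordinatewise on vector-valued functions. We write $\|g\|$ for its operator norm and $\|g\|_F^2=\mathbb E\,g(i,j)^2$. If unit vectors $b_i$ and $a_j$ are attached to the points of the two spaces, we put
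$$\operatorname{cor}(g)=\mathbb E\,g(i,j)\langle b_i,a_j\rangle.$$

We shall find a kernel on the columns of $A$ with small entries, norm at most $1$ and correlation close to $1$. After sampling, it supplies the inner products of a vector that violates (3).

### A. A Sampling Lemma

We use [14, Theorem 1.4]: if $w_1,\dots,w_t$ are independent, finitely supported random vectors with $\sum_q\mathbb E w_qw_q^T=I$ and $\mathbb E\|w_q\|_2^2\le\alpha$ for all $q$, then
$$\sum_qw_qw_q^T\preceq(1+\sqrt\alpha)^2I$$
with positive probability. It suffices that $\sum_q\mathbb Ew_qw_q^T\preceq I$, since short deterministic vectors can be added.

**Lemma V.1.** *Let $\alpha\in(0,1]$, $\Gamma\ge1$ and $t\ge3\Gamma/\alpha^3$. Let $\nu$ be a probability measure on $[N]$ with all $\nu_j\le1/t$, and let $\Omega$ be a finite probability space. Suppose that a kernel $g$ on $\Omega\times[N]$ satisfies*
$$\|g\|\le1,\qquad\|g\|_F^2\le\Gamma,\qquad\operatorname{cor}(g)\ge1-\alpha.$$
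*Then there are indices $j_1,\dots,j_t$, none occurring more than twice, and factors $\theta_q\in[0,1]$ such that $g'(i,q)=\theta_qg(i,j_q)$ satisfies*
$$\|g'\|\le1,\qquad\|g'\|_F^2\le\Gamma/\alpha,\qquad\operatorname{cor}(g')\ge1-3\sqrt\alpha.$$
*Here $[t]$ carries the uniform measure and the vectors $a_{j_q}$.*

*Proof.* Let $u_j=g(\cdot,j)\in L^2(\Omega)$ if its squared norm is at most $\Gamma/\alpha$, and let $u_j=0$ otherwise. The discarded indices have measure at most $\alpha$, and $\mathbb E\,u_j\otimes u_j\preceq I$. Put
$$\hat a_j=\mathbb E_i\,u_j(i)b_i,\qquad\psi_j=\|a_j-\hat a_j\|_2^2.$$
Without discarding, the mean of $\psi$ would be at most $1-2\operatorname{cor}(g)+\|g\|^2\le2\alpha$. Hence $\mathbb E\psi\le3\alpha$. Moreover, $\|\hat a_j\|_2\le\|u_j\|$ implies $\psi_j\le4\Gamma/\alpha$.

Partition $[0,1]$ into intervals of lengths $\nu_j$. Independently for each $q$, let $j_q$ be the index of the interval containing a uniform point of $((q-1)/t,q/t)$. The laws of the $j_q$ average to $\nu$, and no index can occur more than twice. With independent random signs, define
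$$w_q=t^{-1/2}\Big(u_{j_q},\ \pm\sqrt{\psi_{j_q}/(3\alpha)}\Big).$$
Then $\sum_q\mathbb Ew_qw_q^T\preceq I$ and $\|w_q\|_2^2\le3\Gamma/(\alpha^2t)\le\alpha$. So some realization satisfies, with $\kappa=1+\sqrt\alpha$,
$$\frac1t\sum_qu_{j_q}\otimes u_{j_q}\preceq\kappa^2I,\qquad\frac1t\sum_q\psi_{j_q}\le3\alpha\kappa^2.$$

Set $\theta_q=0$ for discarded indices and $\theta_q=1/\kappa$ otherwise. The two norm bounds follow. Since $\langle\hat a_j,a_j\rangle\ge1-\sqrt{\psi_j}$, we also get $\operatorname{cor}(g')\ge\kappa^{-1}-\sqrt{3\alpha}\ge1-3\sqrt\alpha$. ∎

### B. Proof of Theorem III.5(a)

Let $\delta=(10\tau)^{-8}$. Choose $\rho\in(0,e^{-2}]$ so small that
$$48e^4\rho^2+e^2(e^2\rho)^3\le\delta,\tag{7}$$
and put $c=\rho\delta^3/300$. Suppose, for a contradiction, that $m<c\,s\min\{1,\lambda L\}$. Then $s\ge2$. Define
$$M=2cs\min\{1,\lambda L\},\quad t=\lfloor s/2\rfloor,\quad T=\frac{\lambda t}{16},\quad\gamma=\frac M{\delta^2},\quad\beta=\frac{2\gamma}L.$$
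Append one row to $A$ so that all columns have norm exactly $1$. The new matrix is still separating and has at most $M$ rows. From $t\ge s/3$ we obtain $T\ge\lambda s/48$, $t\ge M/\delta^3$, and
$$\frac\gamma{\delta T}\le\frac{\rho L}3,\qquad\frac\beta{\delta T}\le\frac{2\rho}3,\qquad\frac{M+\beta}{\delta T}\le\rho L.\tag{8}$$

*a) Choice of a measure:* For a probability vector $\nu$ on $[N]$, let $\Sigma=\sum_j\nu_ja_ja_j^T$. Choose $\nu$ to minimize
$$\Phi(\nu)=\ln\det(I+\gamma\Sigma)+\beta\sum_j\nu_j\ln\nu_j.$$
All $\nu_j$ are positive, because the second term has infinite slope at the boundary of the simplex. Put
$$v_j=(\gamma^{-1}I+\Sigma)^{-1/2}a_j,\qquad K(i,j)=\langle v_i,v_j\rangle,\qquad Q(i,j)=K(i,j)^2.$$
From now on, expectations and operators refer to $\nu$.

The first and second partial derivatives of the log-determinant are $\|v_j\|_2^2$ and $-Q(i,j)$. The first-order condition thus says that $\nu_j$ is proportional to $\exp(-\|v_j\|_2^2/\beta)$. As $0\le\|v_j\|_2^2\le\gamma$, it follows that
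$$\nu_j\le e^{L/2}/N=e^{1-L/2}/s\le1/t.\tag{9}$$
The second-order condition in the direction $(\nu_jf_j)_j$ gives
$$\langle f,Qf\rangle\le\beta\|f\|^2\qquad\text{whenever }\mathbb Ef=0.\tag{10}$$

The nonzero eigenvalues of $K$ are those of $\Sigma(\gamma^{-1}I+\Sigma)^{-1}$. Hence $0\preceq K\preceq I$ and $\|K\|_F^2\le\operatorname{tr}K\le M$. For the function $a:j\mapsto a_j$ we have $(a-Ka)(j)=(I+\gamma\Sigma)^{-1}a_j$. Therefore
$$\|a-Ka\|^2=\operatorname{tr}\Sigma(I+\gamma\Sigma)^{-2}\le M/\gamma=\delta^2.\tag{11}$$

The kernel $Q$ is positive semidefinite, with
$$\langle1,Q1\rangle=\|K\|_F^2\le M,\qquad\operatorname{tr}Q=\mathbb E\|v_j\|_2^4\le\gamma M.$$
By (10), its second eigenvalue is at most $\beta$. Its first is at most $M+\beta$, since $\|Q^{1/2}f\|\le\sqrt M\,|\mathbb Ef|+\sqrt\beta\,\|f-\mathbb Ef\|$. Consequently, for integers $p\ge2$,
$$\operatorname{tr}Q^p\le(M+\beta)^p+\beta^{p-1}\gamma M.\tag{12}$$

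*b) Removal of the large entries:* Let $B=K\,1_{\{|K|>T\}}$. Entrywise we have $|B|\le Q/T$. Expanding the trace as a sum over closed walks gives $\operatorname{tr}B^p\le T^{-p}\operatorname{tr}Q^p$.

Write $B=B_0+B_1$, where $B_1=\sum_l\mu_l\varphi_l\otimes\varphi_l$ is the part of the spectral decomposition with $|\mu_l|>\delta$. Thus $\|B_0\|\le\delta$ and $\|B_0\|_F\le\sqrt M$.

Let $p$ be the largest even integer not exceeding $\max\{2,\ln L\}$. Then $L\le e^{p+2}$, and the hypothesis $(\ln L)^2\le\ln(\lambda s)$ gives $L^p\le e^4\lambda s\le48e^4T$. By (12), (8) and (7),
$$\begin{aligned}
\sum_l|\mu_l|&\le\delta^{1-p}\operatorname{tr}B^p\le\delta\big[(\rho L)^p+\rho^{p+1}L^2T\big]\\
&\le\delta T\big[48e^4\rho^2+e^2(e^2\rho)^3\big]\le\delta^2T.
\end{aligned}$$

The function $w(i)=\sum_l|\mu_l|\varphi_l(i)^2$ therefore has mean at most $\delta^2T$, and $|B_1(i,j)|\le\sqrt{w(i)w(j)}$. Let $\chi$ be the indicator of $\{w\le T\}$. By Markov's inequality, $\|(1-\chi)a\|\le\delta$. Define
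$$H(i,j)=\frac{\chi(i)\chi(j)\,(K-B_0)(i,j)}{1+\delta}.$$
Since $K-B_0=(K-B)+B_1$, we have
$$|H(i,j)|\le2T,\qquad\|H\|\le1,\qquad\|H\|_F^2\le4M.$$
Moreover,
$$a-(1+\delta)Ha=(1-\chi)a+\chi(a-Ka)+\chi K(1-\chi)a+\chi B_0\chi a.$$
Each of the four terms has norm at most $\delta$, the second by (11). Hence $\operatorname{cor}(H)=\langle a,Ha\rangle\ge1-5\delta$.

*c) Construction of the signal:* Apply Lemma V.1 to $H$ with $\alpha=5\delta$ and $\Gamma=4M$. Apply it again to the transpose of the result, with $\alpha=3\sqrt{5\delta}$ and $\Gamma=4M/(5\delta)$. Both applications are justified by (9) and $t\ge M/\delta^3$.

Divide the final kernel by $t$. We obtain indices $i_1,\dots,i_t$ and $j_1,\dots,j_t$, and a $t\times t$ matrix $\Theta$ with
$$\|\Theta\|_{2\to2}\le1,\qquad|\Theta_{lq}|\le\frac{2T}t=\frac\lambda8,\qquad\sum_{l,q}\Theta_{lq}\langle a_{i_l},a_{j_q}\rangle\ge(1-8\delta^{1/4})t.$$
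The positive semidefinite matrix
$$\begin{pmatrix}I&-\Theta\\-\Theta^T&I\end{pmatrix}$$
is the Gram matrix of unit vectors $\xi_1,\dots,\xi_t,\zeta_1,\dots,\zeta_t$. Put
$$z_j=\sum_{l:\,i_l=j}\xi_l+\sum_{q:\,j_q=j}\zeta_q.$$
This vector $\mathbf z$ is $s$-sparse, and each block has $n_j\le4$ summands. Hence $\|z_j\|_2^2\ge n_j/2$, and for $i\ne j$,
$$|\langle z_i,z_j\rangle|\le\frac\lambda8n_in_j\le\lambda\|z_i\|_2\|z_j\|_2.$$
So $\mathbf z$ is $\lambda$-incoherent. Finally,
$$\|\mathbf z\|_{2,1}\ge\sum_j\frac{n_j}{\sqrt8}=\frac t{\sqrt2},\qquad\|A\mathbf z\|_2^2=2t-2\sum_{l,q}\Theta_{lq}\langle a_{i_l},a_{j_q}\rangle\le16\delta^{1/4}t.$$
With $s\le3t$, inequality (3) would imply $1\le4\sqrt6\,\tau\delta^{1/8}=4\sqrt6/10$, which is false. ∎

### C. Proof of Theorem III.5(b)

Part (a), applied to the first $s$ columns, gives $m\ge c_\tau\lambda s$. It remains to prove $m\gtrsim sL/\ln s$ when $L$ exceeds a constant depending on $\lambda$ and $\tau$.

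Put $w=1+\lceil1/\lambda\rceil\le s$, $t=\lfloor s/w\rfloor$, $\delta=1/(3\tau)$ and $\alpha=\delta^2/w$. Let $\zeta_1,\dots,\zeta_w$ be the unit vertices of a regular simplex. They sum to zero, they are $\lambda$-incoherent, and their Gram matrix has norm at most $2$. Random sign vectors and Hoeffding's inequality provide $\lambda$-incoherent unit vectors $c_1,\dots,c_t\in\mathbb R^r$ with $r=\lceil8\lambda^{-2}\ln s\rceil$.

Choose disjoint sets $I_1,\dots,I_t\subset[N]$ of size $n=\lfloor N/t\rfloor\ge e^{L-1}$. For every tuple $J=(j_p)\in\prod_pI_p$, averaging over signs yields a choice of signs for which
$$Y_J=\sum_p\pm\,a_{j_p}\otimes c_p\in\mathbb R^{mr}$$
has norm at most $\sqrt t$. By the volumetric covering bound, some ball of radius $\delta\sqrt t$, with center $Y$, contains $Y_J$ for at least a fraction $(\delta/3)^{mr}$ of the tuples. A given tuple agrees in more than $\alpha t$ positions with at most a fraction $2^tn^{-\alpha t}$ of the tuples.

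Suppose that
$$(\delta/3)^{mr}>w\,2^tn^{-\alpha t}.\tag{13}$$
Then we can successively choose tuples $J_1,\dots,J_w$ belonging to this ball that agree pairwise in at most $\alpha t$ positions. For every $i$ and $p$, add $\pm c_p\otimes\zeta_i$, with the sign used in $Y_{J_i}$, to the block indexed by the $p$-th entry of $J_i$. Let $n_j$ count the contributions to block $j$. If $n_j\ge2$, also add to this block a vector of length $n_j$ in a new orthogonal direction.

The resulting vector $\mathbf z$ is $s$-sparse. It satisfies $\|z_j\|_2\ge n_j$ and $|\langle z_i,z_j\rangle|\le\lambda n_in_j$ for $i\ne j$. Thus it is $\lambda$-incoherent, and $\|\mathbf z\|_{2,1}\ge wt$. Since $\sum_i\zeta_i=0$,
$$\begin{aligned}
\|A\mathbf z\|_2^2&\le\Big\|\sum_i(Y_{J_i}-Y)\otimes\zeta_i\Big\|_2^2+2\sum_jn_j(n_j-1)\\
&\le2w\delta^2t+2w^2\alpha t=4\delta^2wt.
\end{aligned}$$
As $s\le2wt$, this contradicts (3). So (13) fails, and
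$$mr\ln(3/\delta)\ge t\big(\alpha(L-1)-\ln(2w)\big)\ge\alpha tL/2$$
for large $L$. This proves the claim. ∎

## VI. Complements

### A. Bernoulli Matrices Are Not Optimal

**Proposition VI.1.** *For every $\tau\ge1$ there is $c>0$ with the following property. Let $s\ge2$ and $m\le c\min\{s,\lambda^2s^2/\ln s\}$. Then a matrix with independent uniform entries $\pm m^{-1/2}$ fails to be $(s,\lambda,\tau)$-separating with probability at least $1-s^{-2}-2e^{-cs}$.*

*Proof.* Let $\Xi$ consist of the first $s$ columns of $\sqrt mA$, and put $\delta=1/(5\tau^2)$. Apply the singular value bound for subgaussian matrices [16, Theorem 5.39] and Hoeffding's inequality. With the stated probability, the $m$ squared singular values of $\Xi$ lie in $[(1-\delta)s,(1+\delta)s]$, and the off-diagonal entries of $\Xi^T\Xi$ are at most $\sqrt{8m\ln s}$ in modulus.

Then $I-\Xi^T\Xi/((1+\delta)s)$ is positive semidefinite with diagonal at least $1/2$. It is the Gram matrix of the nonzero blocks of an $s$-sparse $\lambda$-incoherent vector $\mathbf z$. This vector satisfies $\|\mathbf z\|_{2,1}\ge s/\sqrt2$ and $\|A\mathbf z\|_2^2\le2\delta s$, which violates (3). ∎

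For example, take $\lambda=s^{-1/2}$ and $N=s^2$. The optimal order is $\sqrt s\ln s$, whereas Bernoulli matrices need at least order $s/\ln s$ on the frame of Proposition II.3. For this ensemble, the dependence on $k$ therefore cannot be deleted from the robust guarantee under (2).

### B. A Deterministic Construction

**Proposition VI.2.** *Let $\varepsilon\in(0,1)$, $s_0(\varepsilon)\le s\le N\le s^{1/\varepsilon}$ and $1/s\le\lambda\le s^{-\varepsilon}$. In deterministic time polynomial in $N$, one can construct an $(s,\lambda,O(\sqrt{\ln s}))$-universal matrix with at most $\lambda s(\ln s)^{C(\varepsilon)}$ rows.*

*Proof.* We use the extractors of [17, Theorem 1.5]. For $2^i\le N$ and every power of two $b_i\le2^{(1-\varepsilon/2)i}$, they give an efficiently computable map $E_i:[N]\times[D_0]\to[b_i]$ with $D_0=(\ln s)^{O_\varepsilon(1)}$. Whenever $|T|\ge2^i$, this map sends the uniform measure on $T\times[D_0]$ to within total variation distance $1/4$ of uniform.

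Put $\ell=1+\lfloor\log_2s\rfloor$, $\theta=1/(2\ell)$ and $q=\lfloor\theta/(4\lambda)\rfloor$. For $0\le i<\ell$, take $b_i=1$ if $2^{i+1}\le q$. Otherwise let $b_i$ be the power of two in $[8D_02^i/q,\,16D_02^i/q)$, which is admissible for large $s$.

Form one layer of $b_i$ rows for each pair $(i,y)$ with $y\in[D_0]$. In that layer, column $j$ has its nonzero entry in row $E_i(j,y)$. Thus $D=\ell D_0$, and the number of rows is at most $D_0(\ell+32D_0s/q)\le\lambda s(\ln s)^{C(\varepsilon)}$.

Let $2^i\le|T|<2^{i+1}$ and $|T|\le s$. If $2^{i+1}\le q$, every row is light. Otherwise, at most $b_i/4$ values are taken more than $q$ times on $T\times[D_0]$, and these account for at most half of the pairs. So some $j\in T$ lies in at least $D_0/2=\theta D$ light rows, and Lemma IV.1 applies. ∎

### C. The Role of Noise

Theorem III.5 needs the robustness requirement. Without it, signals can be identified from a number of measurements that does not depend on $N$.

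**Proposition VI.3.** *If $m>8\lambda s$, then $A=(2^{lj})_{l\in[m],j\in[N]}$ is injective on the $s$-sparse signals of every fusion frame of coherence at most $\lambda$.*

*Proof.* Suppose $A\mathbf z=0$, where $\mathbf z\ne0$ is $2s$-sparse and $\lambda$-incoherent. Let $j_l$ maximize $2^{lj}\|z_j\|_2$, and let $q_l(j)\le1$ be the ratio of this quantity to its maximum. Pairing the $l$-th measurement with $z_{j_l}$ gives $1\le\lambda\sum_{j\ne j_l}q_l(j)$.

Fix $j$. If $j_l>j$, then $q_{l'}(j)\le2^{-(l'-l)}$ for all $l'\ge l$. If $j_l<j$, then $q_{l'}(j)\le2^{-(l-l')}$ for all $l'\le l$. Hence $\sum_{l:\,j_l\ne j}q_l(j)\le4$. Summing over the support yields $m\le8\lambda s$, a contradiction. ∎

### D. Remaining Questions

We have not determined $m^*$ when $N$ is superpolynomial in $s$ and $1/L\ll\lambda\ll1$. Nor do we have matching bounds in general when $\ln(\lambda s)<(\ln L)^2$ or when $\lambda\to1$. We also do not know whether Theorem III.5(a) remains true if $(L1)$ is required to succeed only on noiseless data.
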